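# AN ORTHOGONALITY ARGUMENT FOR DEGENERACY IN CANDECOMP/PARAFAC AND INDSCAL FOR SEVERAL ARRAYS WITH A TWO-VALUED TYPICAL RANK

Claude

*Autonomous unpublished manuscript*

The Candecomp/Parafac (CP) model approximates a three-way array, in the least squares sense, by a sum of $R$ rank-1 arrays. For four sizes of real arrays with typical rank $\{m,m+1\}$, Stegeman (2007) explained the degenerate sequences that arise when $m$ components are fitted to a generic array of rank $m+1$. We give a shorter proof of his four theorems, without rank criteria or explicit decompositions. If the span of the slices of an optimal boundary point contained too many rank-1 matrices, the residual would be orthogonal to every array. For $3\times3\times4$ and $3\times3\times5$ arrays with symmetric slices (fitted by symmetric components), and for $8\times4\times3$ arrays, we show that no optimal solution exists and that every minimizing sequence is degenerate. For $8\times4\times3$ arrays this settles a question that Stegeman left open. For $5\times3\times3$ arrays we assume, as he does, that no optimal solution exists. Components then diverge, and they become proportional under a regularity condition on the limit that his proof also uses.

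Key words: Candecomp, Parafac, Indscal, typical rank, degenerate solutions.

## 1. Introduction

The CP model of Carroll and Chang (1970) and Harshman (1970) approximates a real $I\times J\times K$ array $\underline{\mathbf X}$ by

$$\underline{\mathbf Y}=\sum_{r=1}^R\mathbf Z_r\circ\mathbf c_r,\qquad \mathbf Z_r=\mathbf a_r\mathbf b_r^{\mathrm T}.\tag{1.1}$$

Here $\mathbf Z\circ\mathbf c$ is the array with $k$th slice $c_k\mathbf Z$, and $\mathbf a_r$ and $\mathbf b_r$ have unit length. The objective is to minimize $\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2$, in the Frobenius norm. Indscal is the special case $\mathbf a_r=\mathbf b_r$.

The rank of an array is the least $R$ that gives a perfect fit. A rank value is *typical* if it occurs on a set of positive volume. A statement holds for *generic* arrays if its exceptions have zero volume.

A sequence of CP solutions is *minimizing* if its objective value tends to the infimum. Harshman and Lundy (1984) reported CP iterations in which some components grow while nearly cancelling each other. We call a sequence *degenerate* if each subsequence has a further subsequence with a set $G$ of at least two components such that

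(a) $\|\mathbf c_r\|\to\infty$ for every $r\in G$;

(b) $\sum_{r\in G}\mathbf Z_r\circ\mathbf c_r$ is bounded;

(c) the $\mathbf a_r$, $r\in G$, have a common limit up to sign, and so do the $\mathbf b_r$.

Subsequences are needed because the components may be relabelled at any step. If only (a) and (b) are required, we say that the sequence has *diverging components*.

Conditions (a)–(c) give the pattern described by Stegeman (2007). Once signs are aligned, they imply that $\sum_{r\in G}\mathbf c_r$ is negligible compared with its largest term. If $\mathbf a_r$ and $\mathbf b_r$ are instead scaled to have a 1 in fixed positions, as in his formulas, then $\sum_{r\in G}\mathbf c_r$ is a fibre of the array in (b) and is bounded.

## 2. Explanations of Degenerate Sequences of CP Solutions

Kruskal, Harshman, and Lundy (1989) attributed degeneracy to an infimum that is not attained. Stegeman (2006) developed this explanation for $p\times p\times2$ arrays. Stegeman (2007, Theorems 4.2, 5.2, 6.2, and 7.3) extended it to the cases in Table 1, whose numbering we keep. Each of his proofs starts from a separate rank criterion and an explicit decomposition, due to Ten Berge (2000, 2004) and Ten Berge, Sidiropoulos, and Rocci (2004). It then determines the boundary of the rank-$m$ set and follows the decomposition towards that boundary.

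TABLE 1. Results for $m$ components and a generic array of rank $m+1$. In the cases marked (sym.), the slices and the $\mathbf Z_r$ are symmetric.

| Case | Size | $m$ | Optimal solution | Minimizing sequences |
|---|---|---|---|---|
| 3 | $3\times3\times4$ (sym.) | 4 | none | degenerate |
| 4 | $3\times3\times5$ (sym.) | 5 | none | degenerate, in all 5 components |
| 5 | $5\times3\times3$ | 5 | assumed not to exist | diverging components; degenerate if the limit is regular (Section 3) |
| 6 | $8\times4\times3$ | 8 | none | degenerate, in all 8 components |

Krijnen, Dijkstra, and Stegeman (2008) later showed, for all sizes, that an unattained infimum forces components to diverge and become nearly linearly dependent. This neither decides whether the infimum is attained nor gives (c), which can fail (Stegeman & De Lathauwer, 2011).

We do not determine the boundary. Instead, we find enough directions in which an optimal boundary point can be moved. Optimality conditions were used for two-sliced arrays by De Silva and Lim (2008, Theorem 8.1) and Stegeman (2013). Studying rank through the rank-1 matrices in the span of the slices is classical (see Friedland, 2012). Lemmas 5.1 and 7.1 are closure versions of known facts about generic rank (Ten Berge, 2000; Ten Berge et al., 2004; Breiding, Eggleston, & Rosana, 2024, Proposition 3.2), and we prove them directly.

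Section 3 contains the common argument. Sections 4 to 7 treat the four cases, and Section 8 is a discussion.

## 3. Framework of Analysis

We order the modes so that the arrays have size $3\times J\times m$. There are then as many slices as components. Let $\mathcal V$ be the space of symmetric $3\times3$ matrices in Cases 3 and 4, and of all $3\times J$ matrices in Cases 5 and 6. Orthogonal complements of matrix spaces are taken in $\mathcal V$. The arrays with slices in $\mathcal V$ form a space of dimension $N=m\dim\mathcal V$. Let $\mathcal D_m$ consist of the arrays

$$\underline{\mathbf Y}=\sum_{r=1}^m\mathbf Z_r\circ\mathbf c_r,\qquad\mathbf Z_r\in\mathcal V,\tag{3.1}$$

in which every $\mathbf Z_r$ has rank 1. The CP problem is

$$\text{Minimize }\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\quad\text{subject to }\underline{\mathbf Y}\in\mathcal D_m.\tag{3.2}$$

Let $\mathcal S$ be the closure of $\mathcal D_m$. A point of $\mathcal S$ nearest to $\underline{\mathbf X}$ is called an *optimal boundary point*. The fitted arrays of a minimizing sequence are bounded, and their accumulation points are optimal boundary points.

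The *slice space* of an array is the span of its slices. If the $m$ slices are linearly independent, then the $\mathbf Z_r$ of any $m$-component CP decomposition form a basis of the slice space. In particular, they lie in $\mathcal V$.

Stegeman (2007) minimizes over $\mathcal D_m\cap\mathcal R$, where $\mathcal R$ is a set of arrays with independent slices whose complement has zero volume. This does not change the infimum. Indeed, $\mathcal D_m$ has positive volume and is the image of a polynomial map. That map is therefore a submersion on a dense set, so $\mathcal D_m\cap\mathcal R$ is dense in $\mathcal D_m$. Hence optimal solutions and minimizing sequences for his problem are also such for (3.2). He further adopts the convention that the optimal boundary points of a generic array lie in $\mathcal R$. We do not need this in Cases 3, 4, and 6.

Call an $m$-dimensional subspace of $\mathcal V$ *admissible* if it is a limit of $m$-dimensional subspaces spanned by rank-1 matrices. An array lies in $\mathcal S$ if and only if its slices lie in an admissible subspace. For the "if" part, project the slices onto the approximating subspaces. For the converse, enclose the slices of each approximating array in an $m$-dimensional space spanned by rank-1 matrices, and take a convergent subsequence of these spaces.

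We use the following standard facts on semialgebraic sets, that is, sets defined by real polynomial equations, inequalities, and quantifiers (Bochnak, Coste, & Roy, 1998, Chapters 2 and 9). Such a set is a finite union of smooth semialgebraic manifolds. Taking its closure adds a set of lower dimension. Projection does not increase dimension. A semialgebraic family of sets of dimension at most $e$, over a base of dimension at most $d$, has dimension at most $d+e$. Applied to pairs consisting of an array and an optimal boundary point for it, these facts give:

(C) *Let $\mathcal B\subset\mathcal S$ be semialgebraic, of dimension at most $d$. Suppose that, for each $\underline{\mathbf Y}\in\mathcal B$, the residuals $\underline{\mathbf X}-\underline{\mathbf Y}$ of all $\underline{\mathbf X}$ for which $\underline{\mathbf Y}$ is optimal lie in a subspace of dimension less than $N-d$. Then a generic $\underline{\mathbf X}$ has no optimal boundary point in $\mathcal B$.*

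We also use the weak form of Bézout's theorem: two ternary forms without a common factor have finitely many nonproportional common complex zeros.

**Lemma 3.1.** *A generic $\underline{\mathbf X}$ of rank $m+1$ lies outside $\mathcal S$, and its optimal boundary points have linearly independent slices.*

*Proof:* The first claim holds because $\mathcal S\setminus\mathcal D_m$ has zero volume.

For $j<m$, split the arrays in $\mathcal S$ with a $j$-dimensional slice space into finitely many smooth semialgebraic manifolds. Let $\mathcal B$ be one of these, and let $\underline{\mathbf Y}\in\mathcal B$. Let $\mathbf Y$ have the vectorized slices as its columns, and choose $\mathbf c\ne\mathbf 0$ with $\mathbf Y\mathbf c=\mathbf 0$. In an admissible subspace containing the slices, choose $\mathbf Z\neq\mathbf O$ orthogonal to all of them.

Tangent vectors to the rank-$j$ matrices at $\mathbf Y$ have the form $\mathbf P\mathbf Y+\mathbf Y\mathbf Q$, so $\mathbf Z\circ\mathbf c$ is orthogonal to the tangent space of $\mathcal B$. The line $\underline{\mathbf Y}+t\,\mathbf Z\circ\mathbf c$ lies in $\mathcal S$. Whenever $\underline{\mathbf Y}$ is optimal, the residual is therefore orthogonal both to the tangent space and to the additional direction $\mathbf Z\circ\mathbf c$. Now (C) applies. □

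The next lemma is the main step.

**Lemma 3.2.** *Let $k<m$, and suppose that $\mathcal S$ contains every array (3.1) in which at least $k$ of the $\mathbf Z_r$ have rank 1. Let $\underline{\mathbf X}$ be generic of rank $m+1$. Then the slice space of an optimal boundary point contains at most $k$ linearly independent rank-1 matrices. In particular, problem (3.2) has no optimal solution.*

*Proof:* Suppose that the slice space of an optimal $\underline{\mathbf Y}$ contains $k+1$ independent rank-1 matrices. Extend them to a basis $\mathbf Z_1,\dots,\mathbf Z_m$ and write $\underline{\mathbf Y}$ as in (3.1). The slices are independent by Lemma 3.1, so the $\mathbf c_r$ form a basis of $\mathbb R^m$.

Changing any single $\mathbf Z_r$ leaves at least $k$ matrices of rank 1. Hence $\underline{\mathbf Y}+\mathbf Z\circ\mathbf c_r\in\mathcal S$ for all $\mathbf Z\in\mathcal V$ and all $r$. By optimality, $\underline{\mathbf X}-\underline{\mathbf Y}$ is orthogonal to all $\mathbf Z\circ\mathbf c_r$. These arrays span the whole space, so $\underline{\mathbf X}=\underline{\mathbf Y}\in\mathcal S$, a contradiction.

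An optimal solution of (3.2) would be an optimal boundary point with $m>k$ independent rank-1 matrices in its slice space, so there is none. □

Next, consider a minimizing sequence for a generic $\underline{\mathbf X}$ of rank $m+1$. We suppress the sequence index and mark limits with a tilde. From any subsequence, select a further one along which the fitted array $\underline{\mathbf Y}$ and all $\mathbf a_r,\mathbf b_r$ converge. By Lemma 3.1, the slice space $\mathcal L$ of $\underline{\mathbf Y}$ eventually has basis $\mathbf Z_1,\dots,\mathbf Z_m$ and converges to the slice space $\tilde{\mathcal L}$ of $\tilde{\underline{\mathbf Y}}$. Hence $\tilde{\mathbf Z}_r\in\tilde{\mathcal L}$.

We put $r$ and $s$ in the same *group* if $\tilde{\mathbf Z}_r=\pm\tilde{\mathbf Z}_s$. Every group satisfies (c). We call an array *regular* if the complex span of its slices contains only finitely many nonproportional rank-1 matrices.

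**Lemma 3.3.** *For the subsequence selected above, the following hold.*

(i) *Every group with at least two members satisfies (a).*

(ii) *If $m\le5$ and $\tilde{\underline{\mathbf Y}}$ is regular, then along a further subsequence every group satisfies (b). If also $\tilde{\underline{\mathbf Y}}\notin\mathcal D_m$, then some group has at least two members and satisfies (a), (b), and (c).*

*Proof:* First we prove (i). Let $\mathbf Z_r\mp\mathbf Z_s\to\mathbf O$ with $r\ne s$. The array $\underline{\mathbf Y}-(\mathbf Z_r\mp\mathbf Z_s)\circ\mathbf c_r$ has dependent slices, so it stays away from $\tilde{\underline{\mathbf Y}}$. Thus $\|\mathbf Z_r\mp\mathbf Z_s\|\,\|\mathbf c_r\|$ is eventually bounded away from zero, and $\|\mathbf c_r\|\to\infty$.

For (ii) we use a multiplication operator, as in eigenvalue methods for polynomial equations (Cox, Little, & O'Shea, 2005, Chapter 2). Since $m\le5$, there is a symmetric $3\times3$ matrix $\mathbf Q$ of norm 1 with $\mathbf a_r^{\mathrm T}\mathbf Q\mathbf a_r=0$ for all $r$. We may assume $\mathbf Q\to\tilde{\mathbf Q}$. By regularity, a fixed generic change of coordinates in $\mathbb R^3$ ensures that

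- no rank-1 matrix in the complex span of $\tilde{\mathcal L}$ has a zero first row;
- nonproportional vectors $\tilde{\mathbf a}_r$ have different ratios of second to first entry;
- $\tilde q_{22}\neq0$.

Rescale so that $\mathbf a_r=(1,u_r,v_r)^{\mathrm T}$. If $\tilde{\mathbf a}_r=\tilde{\mathbf a}_s$, then $\tilde{\mathbf b}_r$ and $\tilde{\mathbf b}_s$ are proportional, since otherwise the matrices $\tilde{\mathbf a}_r(\tilde{\mathbf b}_r+t\tilde{\mathbf b}_s)^{\mathrm T}$ would violate regularity. Hence $r$ and $s$ are in the same group exactly when $\tilde u_r=\tilde u_s$.

Define $T:\mathcal L\to\mathcal L$ by $T\mathbf Z_r=u_r\mathbf Z_r$. We claim that its norm is bounded. Given numbers $t_r$, put $\mathbf W_i=\sum_rt_ra_{ir}\mathbf Z_r$ for $i=1,2,3$. Then $\mathbf W_1$ is an arbitrary element of $\mathcal L$, and $\mathbf W_2=T\mathbf W_1$. Row $j$ of $\mathbf W_i$ is $\mathbf w_{ij}=\sum_rt_ra_{ir}a_{jr}\mathbf b_r^{\mathrm T}$, so

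$$\mathbf w_{ij}=\mathbf w_{ji},\qquad\sum_{i,j}q_{ij}\mathbf w_{ij}=\mathbf 0.\tag{3.3}$$

If $T$ is unbounded, we can normalize and pass to a limit with $\mathbf W_1=\mathbf O$ and with $\mathbf W_2,\mathbf W_3\in\tilde{\mathcal L}$ not both zero. By (3.3),

$$\mathbf W_2=\begin{bmatrix}\mathbf 0\\ \mathbf w_{22}\\ \mathbf w_{23}\end{bmatrix},\qquad\mathbf W_3=\begin{bmatrix}\mathbf 0\\ \mathbf w_{23}\\ \mathbf w_{33}\end{bmatrix},\qquad\mathbf w_{22}\in\operatorname{span}(\mathbf w_{23},\mathbf w_{33}).$$

In a suitable basis for the rows, both matrices are confined to the same $2\times2$ block. Hence $\alpha\mathbf W_2+\beta\mathbf W_3$ has rank at most 1 for some complex $(\alpha,\beta)\ne(0,0)$. Its first row is zero, so it vanishes:

$$\alpha\mathbf w_{22}+\beta\mathbf w_{23}=\alpha\mathbf w_{23}+\beta\mathbf w_{33}=\mathbf 0.$$

Then $\mathbf W_2$ and $\mathbf W_3$ have rank at most 1, and they vanish for the same reason. This contradiction proves the claim.

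For a group $G$, let $f(x)=\prod_{r\notin G}(x-u_r)$ and $g(x)=\prod_{r\in G}(x-u_r)$. The operator $f(T)+g(T)$ is bounded and its eigenvalues have nonzero limits, so its inverse is eventually bounded. The bounded operator $f(T)\,(f(T)+g(T))^{-1}$ fixes $\mathbf Z_r$ for $r\in G$ and annihilates the other $\mathbf Z_r$. Applying it to the slices of $\underline{\mathbf Y}$ gives (b).

Finally, if every group has one member, then (b) bounds every component, and $\tilde{\underline{\mathbf Y}}\in\mathcal D_m$. Together with (i), this proves the last assertion. □

## 4. Fitting CP to Generic $3\times3\times4$ Arrays with Symmetric Slices

In Case 3 we have $m=4$ and $N=24$.

**Lemma 4.1.**

(i) *The set $\mathcal S$ contains every array (3.1) in which three of the $\mathbf Z_r$ have rank 1.*

(ii) *For a generic $\underline{\mathbf X}$ of rank 5, every optimal boundary point is regular.*

*Proof:* For (i), let $\mathbf Z_r=\mathbf a_r\mathbf a_r^{\mathrm T}$ for $r\le3$. Since $\mathcal S$ is closed, we may assume that $\mathbf a_1,\mathbf a_2,\mathbf a_3$ are independent, and take them as coordinate vectors. We may likewise assume that the off-diagonal entries $z_{ij}$ of $\mathbf Z_4$ are nonzero. As in the classical one-factor model for three variables, put

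$$\mathbf a=(1/z_{23},\,1/z_{13},\,1/z_{12})^{\mathrm T}.$$

Then $\mathbf Z_4-z_{12}z_{13}z_{23}\,\mathbf a\mathbf a^{\mathrm T}$ is diagonal. All slices are thus combinations of $\mathbf Z_1,\mathbf Z_2,\mathbf Z_3$, and $\mathbf a\mathbf a^{\mathrm T}$, which proves (i).

For (ii), let $\underline{\mathbf Y}$ be a nonregular array with a four-dimensional slice space $\mathcal L$. A basis of $\mathcal L^\perp$ gives two nonproportional real quadratic forms with infinitely many nonproportional common complex zeros. By Bézout's theorem, their greatest common divisor is a real linear form. Hence $\mathcal L$ contains $\mathbf a\mathbf a^{\mathrm T}$ for all $\mathbf a$ in some plane $\mathcal U\subset\mathbb R^3$.

Let $\mathcal B$ be the set of arrays with independent slices that have this last property. It has dimension at most 20: two parameters for $\mathcal U$, two more for $\mathcal L$, and 16 for the slices. By Lemma 3.1 and (C), it suffices to confine the residuals at each $\underline{\mathbf Y}\in\mathcal B$ to three dimensions.

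The symmetric matrices annihilating $\mathcal U$ form a line, while $\dim\mathcal L^\perp=2$. We can therefore choose pairwise nonproportional $\mathbf a_1,\mathbf a_2,\mathbf a_3\in\mathcal U$, none of which is annihilated by all of $\mathcal L^\perp$. Extend the matrices $\mathbf Z_r=\mathbf a_r\mathbf a_r^{\mathrm T}$ to a basis of $\mathcal L$ and write $\underline{\mathbf Y}$ as in (3.1). A residual with slices $\mathbf E_k$ is linearly determined by the four matrices $\mathbf F_r=\sum_kc_{kr}\mathbf E_k$.

By (i), we stay in $\mathcal S$ when we vary the $\mathbf c_r$, the matrix $\mathbf Z_4$, or the $\mathbf a_r$. Optimality gives, respectively,

$$\mathbf F_r\in\mathcal L^\perp,\qquad\mathbf F_4=\mathbf O,\qquad\mathbf F_r\mathbf a_r=\mathbf 0\quad(r\le3).$$

Each of $\mathbf F_1,\mathbf F_2,\mathbf F_3$ is thus confined to a line, as required. □

**Theorem 4.2.** *For a generic rank-5 array $\underline{\mathbf X}$ of size $3\times3\times4$ with symmetric slices,*

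(I) *the infimum in problem (3.2) is not attained;*

(II) *every minimizing sequence is degenerate.*

*Proof:* Statement (I) is Lemma 3.2 with $k=3$. Every optimal boundary point thus lies outside $\mathcal D_4$, and it is regular by Lemma 4.1(ii). Lemma 3.3(ii) gives (II). □

## 5. Fitting CP to Generic $3\times3\times5$ Arrays with Symmetric Slices

In Case 4 we have $m=5$.

**Lemma 5.1.** *Every five-dimensional subspace of $\mathcal V$ that contains a rank-1 matrix is admissible.*

*Proof:* The subspace is $\mathbf Q^\perp$ for some $\mathbf Q\ne\mathbf O$, and $\mathbf a^{\mathrm T}\mathbf Q\mathbf a=0$ for some real $\mathbf a\neq\mathbf 0$. Hence $\mathbf Q$ is a limit of nonsingular indefinite matrices $\mathbf Q'$.

The form $\mathbf a^{\mathrm T}\mathbf Q'\mathbf a$ is irreducible and has infinitely many nonproportional real zeros. By Bézout's theorem, a symmetric matrix orthogonal to $\mathbf a\mathbf a^{\mathrm T}$ for all these zeros is a multiple of $\mathbf Q'$. Thus $(\mathbf Q')^\perp$ is spanned by rank-1 matrices. □

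**Theorem 5.2.** *For a generic rank-6 array $\underline{\mathbf X}$ of size $3\times3\times5$ with symmetric slices,*

(I) *the infimum in problem (3.2) is not attained;*

(II) *every minimizing sequence is degenerate, with all five components in $G$.*

*Proof:* By Lemma 5.1, Lemma 3.2 applies with $k=1$. This gives (I), and it shows that all $\tilde{\mathbf Z}_r$ are equal up to sign. There is therefore a single group. Its sum is the fitted array, which is bounded. Lemma 3.3(i) completes the proof of (II). □

## 6. Fitting CP to Generic $5\times3\times3$ Arrays

In Case 5 we have $m=5$. As in Stegeman (2007), the result is conditional.

**Theorem 6.1.** *Let $\underline{\mathbf X}$ be a generic rank-6 array of size $5\times3\times3$, and suppose that none of its optimal boundary points lies in $\mathcal D_5$. Then*

(I) *the infimum in problem (3.2) is not attained;*

(II) *every minimizing sequence has diverging components, and it is degenerate if the accumulation points of its fitted arrays are regular.*

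*Proof:* An optimal solution of (3.2) would be an optimal boundary point in $\mathcal D_5$. This proves (I).

For (II), pass to a subsequence along which each $\|\mathbf c_r\|$ is bounded or tends to infinity. Let $G$ contain the indices of the second kind. It is nonempty, since otherwise the infimum would be attained. The fitted array and the other components are bounded, so (b) holds and $G$ has at least two members. The last assertion is Lemma 3.3(ii). □

This contains Theorem 6.2 of Stegeman (2007), which is proved under his convention that the optimal boundary points lie in $\mathcal R$. Under that convention, his hypothesis coincides with ours. His proof also uses regularity, since his formula (6.6) lists the rank-1 matrices in the slice space as functions of the roots of a nonzero polynomial $P$.

Regularity can in fact be deduced from the convention. For an array in his set $\mathcal R$, a complex rank-1 combination $\mathbf a\mathbf b^{\mathrm T}$ of the slices has $(a_1,a_2)\ne(0,0)$. By the construction of $P$, the ratio $a_2/a_1$ is infinite or a root of $P$. The possible $\mathbf a$ thus form an algebraic subset of the projective plane that misses a line, and such a set is finite. The same follows for $\mathbf b$ when the convention is applied to $\underline{\mathbf X}$ with its two modes of size 3 interchanged.

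## 7. Fitting CP to Generic $8\times4\times3$ Arrays

In Case 6 we have $m=8$, and $\mathcal V$ is the space of $3\times4$ matrices. We argue as in Section 5, with a determinant in place of the quadratic form. Irreducibility plays a similar part in the typical rank results of Sumi, Miyazaki, and Sakata (2015).

**Lemma 7.1.** *Every eight-dimensional subspace $\mathcal L$ of $\mathcal V$ that contains a rank-1 matrix is admissible.*

*Proof:* Let $\mathbf Q_1,\dots,\mathbf Q_4$ be a basis of $\mathcal L^\perp$. Let $\mathbf M(\mathbf a)$ be the $4\times4$ matrix with rows $\mathbf a^{\mathrm T}\mathbf Q_i$, and put $d(\mathbf a)=\det\mathbf M(\mathbf a)$. Then $\mathbf a\mathbf b^{\mathrm T}\in\mathcal L$ if and only if $\mathbf M(\mathbf a)\mathbf b=\mathbf 0$. By assumption, $\mathbf M(\mathbf a_0)$ is singular for some real $\mathbf a_0\ne\mathbf 0$.

The values of $\mathbf M$ on a basis containing $\mathbf a_0$ can be perturbed independently, and a singular matrix is a limit of matrices with either sign of determinant. Hence an arbitrarily small change of the $\mathbf Q_i$ makes $d$ take both signs.

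A further small change makes $d$ irreducible. Indeed, the reducible quartic forms are the common zeros of a set of polynomials in the coefficients (Shafarevich, 2013, Chapter 1, Section 5.2), so one irreducible example suffices. The matrix with $a_1$ on the diagonal, $a_2$ on the superdiagonal, $a_3$ in the lower left corner, and zeros elsewhere has the irreducible determinant $a_1^4-a_2^3a_3$.

It remains to show that the perturbed $\mathcal L$ is spanned by its rank-1 matrices. Let $\mathbf H$ be orthogonal to all of them. The form $d$ has infinitely many zeros on the unit sphere, because removing finitely many points leaves the sphere connected. At each zero, the columns of the adjugate $\operatorname{adj}\mathbf M(\mathbf a)$ lie in the null space of $\mathbf M(\mathbf a)$, so $\mathbf a^{\mathrm T}\mathbf H\operatorname{adj}\mathbf M(\mathbf a)=\mathbf 0$. The entries of this row vector are quartic forms. By Bézout's theorem, there is a constant vector $\mathbf v$ with

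$$\mathbf a^{\mathrm T}\mathbf H\operatorname{adj}\mathbf M(\mathbf a)=d(\mathbf a)\,\mathbf v^{\mathrm T}\quad\text{for all }\mathbf a.$$

Postmultiplying by $\mathbf M(\mathbf a)$ and cancelling $d$ gives $\mathbf a^{\mathrm T}\mathbf H=\mathbf v^{\mathrm T}\mathbf M(\mathbf a)$. Thus $\mathbf H=\sum_iv_i\mathbf Q_i\in\mathcal L^\perp$, as required. □

**Theorem 7.2.** *For a generic rank-9 array $\underline{\mathbf X}$ of size $8\times4\times3$,*

(I) *the infimum in problem (3.2) is not attained;*

(II) *every minimizing sequence is degenerate, with all eight components in $G$.*

*Proof:* Repeat the proof of Theorem 5.2, with Lemma 7.1 in place of Lemma 5.1. □

Theorem 7.3 of Stegeman (2007) assumes that no optimal boundary point has rank 8, and his Table 1 marks this case with a question mark. Theorem 7.2 shows that the assumption holds for generic arrays of rank 9.

## 8. Discussion

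In Cases 3, 4, and 6, nonexistence of an optimal solution has a single cause. Fewer than $m$ rank-1 matrices already place an array in $\mathcal S$. Each matrix $\mathbf Z_r$ of an optimal solution could therefore be varied freely, and the residual would vanish.

Much of the remaining work establishes points that the original proof assumes. Lemmas 3.1 and 4.1(ii) replace the convention that limits lie in $\mathcal R$. Lemma 3.3(ii) includes the boundedness of the group sums, which Stegeman (2007) states without proof.

Lemmas 3.1 and 3.2 do not depend on the size of the slices. For example, they apply to $2\times p\times p$ arrays with $m=p$ and $k=p-1$. After a perturbation, we may take $\mathbf b_1,\dots,\mathbf b_{p-1}$ and $\mathbf c_1,\dots,\mathbf c_p$ as coordinate vectors, so that the two $p\times p$ slices $\mathbf Y_1,\mathbf Y_2$ are upper triangular. After a further perturbation, $\mathbf Y_2\mathbf Y_1^{-1}$ has distinct real eigenvalues, and diagonalizing it gives a decomposition with $p$ components. Hence a generic array of rank $p+1$ has no best rank-$p$ approximation. Stegeman (2013) obtains this under a conjecture on second-order conditions.

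In Case 5, we have not shown that the optimal boundary points of a generic array are regular. Property (c) therefore rests there on the same restriction as in the original proof. We also do not determine how often an optimal solution exists in that case. Finally, our argument uses the Frobenius inner product, for which the four theorems are stated, and does not cover Stegeman's closing remark on arbitrary norms.
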